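# Covariance Restrictions Identify an Average Causal Peer Effect under Conditional Random Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** When no instrument is available, endogenous peer effects are estimated from the covariance of outcomes within groups. Existing justifications assume that everyone responds linearly and with the same coefficient. We show that under random assignment neither assumption is needed. Each individual may have her own nonlinear response to the peer mean, of either sign, subject to a contraction condition. The quadratic-moment GMM estimand of Zeng (2026) is then exactly a convex combination of individual causal effects, in urns with as few as two groups of equal size. Unlike the local average treatment effect theorem, the result needs no monotonicity assumption. A feedback-corrected moment extends it to networks and to unrestricted contextual effects of discrete covariates. We also obtain confidence intervals that are justified by the assignment alone, for any mix of small and large urns.

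**Keywords:** Peer effects; Conditional random assignment; Covariance restrictions; Heterogeneous effects; Design-based inference.

## 1 Introduction

Randomly assigning individuals to groups within urns removes selection from the study of peer effects. It does not supply an instrument for peers' outcomes, so the reflection problem of Manski (1993) remains. One response is to use second moments (Lee, 2007; Graham, 2008; Kuersteiner et al., 2023; Caeyers and Fafchamps, 2024). Zeng (2026) adapts this approach to urn designs, building on Kelejian and Prucha (2010), Lin and Lee (2010) and Jochmans (2023). In that paper a single quadratic moment identifies the endogenous effect under unknown heteroskedasticity, without variation in group size.

Two questions are left open. First, these methods assume a linear response with a common coefficient, and the evidence is against that assumption (Boucher et al., 2024; Herstad et al., 2026). For instrumental variables, Imbens and Angrist (1994) and Angrist et al. (2000) explain what is estimated when effects are heterogeneous. We know of no such result for covariance-based estimators of peer effects. There is reason for doubt, since identification through heteroskedasticity or non-Gaussianity loses its causal meaning under nonlinearity (Kolesár and Plagborg-Møller, 2025). Second, the analytic standard errors rest on independent additive innovations, which random assignment does not guarantee.

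Our first contribution is a causal interpretation of the quadratic moment. We give each individual an arbitrary fixed response function, restricted by a contraction condition that makes the equilibrium unique. The only randomness is the assignment. The estimand of Zeng (2026) is then a convex combination of individual effects of the peer mean on the own outcome. The result is exact in finite urns whose groups have equal size. Response functions may cross, and their slopes may change sign. No assumption rules out defiers, because the simultaneous structure protects against them: if a swap of two individuals has a defier among those who move, it has none among the two groups that receive them.

Our second contribution is to extend this result to networks. The key quantity is a scalar feedback coefficient, which measures how much of a person's outcome returns to her through her peers. Comparing positions with equal feedback gives a moment with nonnegative weights. This holds on undirected networks, and on directed networks when responses are nondecreasing. It is exact when the network is replicated within urns, and holds asymptotically on one large network.

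Our third contribution is design-based inference. We prove a central limit theorem and give a variance estimator whose expectation is conservative in every finite sample. The number of groups may grow through more urns, larger urns, or both.

Earlier work on heterogeneous endogenous effects uses observed shifters as instruments (Masten, 2018; Mogstad et al., 2024; Boucher et al., 2024; Herstad et al., 2026). Work on discrete games infers the sign of an interaction from the correlation of actions (de Paula and Tang, 2012; Kline, 2016). Design-based work on group formation concerns the effects of peers' attributes or of group treatments (Li et al., 2019; Basse et al., 2024; Fu et al., 2026). Methodologically, we read a covariance restriction as an instrumental-variable condition, following Hausman and Taylor (1983). The new step is an identity for the four equilibria generated by one swap. The limit theory adapts the permutation couplings of Bolthausen (1984) and Chen and Röllin (2010).

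Section 2 presents the model and main results. Section 3 treats a single network and common shocks. Section 4 gives examples that mark the limits of the results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model and Estimation

### 2.1 Model without Covariates

There are $R$ urns. Urn $r$ has $G_r$ groups of size $m_r$, and $n_r=G_rm_r$ members. Let $G=\sum_rG_r$ and $n=\sum_rn_r$. An urn with several group sizes can be split by size, conditioning on the membership of each part and dropping parts with one group.

A *slot* is a place in a group, and the assignment $\pi$ maps slots to individuals. Individual $i$ has a response function $f_i:\mathbb R\to\mathbb R$. Outcomes solve

$$Y_p=f_{\pi(p)}(Z_p),\qquad Z=WY,\tag{1}$$

where $W$ forms leave-one-out group means. Thus $f_i(z)$ is the potential outcome of $i$ at peer mean $z$. The linear-in-means model is the case $f_i(z)=\alpha_r+\lambda_0z+\epsilon_i$. Throughout, $c$ and $C$ denote positive constants that do not depend on $n$.

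**Assumption 1.** The $f_i$ are nonstochastic, $|f_i(0)|\le C$, and $|f_i(z)-f_i(z')|\le L|z-z'|$ for a constant $L\in(0,1)$.

**Assumption 2.** The assignment is uniform within each urn and independent across urns. Moreover, $G_r\ge2$ and $2\le m_r\le C$.

Under Assumption 1, (1) is a contraction in the maximum norm. It has a unique solution, which is uniformly bounded.

A *swap* exchanges the occupants of two slots. If a swap moves the peer mean of individual $i$ from $z$ to $z'\ne z$, we call

$$b=\frac{f_i(z')-f_i(z)}{z'-z}$$

a *swap effect*. It is the causal effect of the peer mean on $i$, per unit, over a range that the experiment generates. We index the finitely many swap effects by $s$. An *average peer effect* is a convex combination of them.

Let $\epsilon(\lambda)=Y-\lambda Z$, and let $I_r^*$ demean within urn $r$. The moment of Zeng (2026) is

$$H(\lambda)=\sum_rh_r(\lambda),\qquad h_r(\lambda)=\epsilon_r(\lambda)'I_r^*\Big(W_r+\frac{I_r}{n_r-1}\Big)I_r^*\epsilon_r(\lambda).$$

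The estimator $\hat\lambda$ minimizes $H(\lambda)^2$ over $\Lambda=[-\bar\lambda,\bar\lambda]$, where $L<\bar\lambda<1$. Let $SSB_r$ and $SSW_r$ be the between-group and within-group sums of squares of $Y$ in urn $r$. Appendix B.1 shows that

$$\begin{aligned}(n_r-1)h_r(\lambda)&=n_r(1-\lambda)^2SSB_r-\frac{n_r-m_r}{m_r-1}\Big(1+\frac{\lambda}{m_r-1}\Big)^2SSW_r\\&=\sum_{\{p,q\}}(\epsilon_p-\epsilon_q)\big[(W\epsilon)_p-(W\epsilon)_q\big],\end{aligned}\tag{2}$$

where the sum runs over unordered pairs of slots in different groups of the urn.

**Theorem 2.1 (Average Peer Effect).** *Suppose Assumptions 1 and 2 hold, and that in some urn the outcomes are not all equal with positive probability. For each $\lambda\in\Lambda$ there are weights $\omega_s(\lambda)\ge0$, not all zero, such that*

$$\operatorname EH(\lambda)=\sum_s\omega_s(\lambda)\,(b_s-\lambda).\tag{3}$$

*The function $\operatorname EH$ has exactly one zero $\lambda^*$ in $\Lambda$, and*

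$$\lambda^*=\frac{\sum_s\omega_s(\lambda^*)\,b_s}{\sum_s\omega_s(\lambda^*)}.$$

The weights are explicit. Take two slots in different groups and hold all other occupants fixed. The rest of group $l\in\{1,2\}$ acts as a curve $z=\phi_l(y)$, which gives the peer mean when the outcome in the open slot is $y$. Placing individual $a\in\{1,2\}$ in that slot selects the intersection of this curve with $y=f_a(z)$. One assignment reveals two of the four intersections, and the swapped assignment reveals the other two. The next lemma adds their contributions to the moment.

**Lemma 2.1 (Swap Identity).** *Let $f_1,f_2,\phi_1,\phi_2$ be $L$-Lipschitz, and let $P_{al}=(y_{al},z_{al})$ solve $y=f_a(z)$, $z=\phi_l(y)$. Put $u_a=z_{a1}-z_{a2}$ and $v_l=y_{1l}-y_{2l}$. Let the slopes $\beta_a,\kappa_l\in[-L,L]$ satisfy*

$$y_{a1}-y_{a2}=\beta_au_a,\qquad z_{1l}-z_{2l}=\kappa_lv_l.$$

*For $|\lambda|,|\gamma|\le1$, let $Q(y,z)=(y-\lambda z)(z-\gamma y)$ and $S=Q(P_{11}-P_{22})+Q(P_{21}-P_{12})$. Then*

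$$S=u_1u_2\sum_a(1-\gamma\beta_{3-a})(\beta_a-\lambda)+\sum_lv_l^2(1-\lambda\kappa_l)(\kappa_l-\gamma),\tag{4}$$

$$S=\sum_au_a^2(1-\gamma\beta_a)(\beta_a-\lambda)+v_1v_2\sum_l(1-\lambda\kappa_{3-l})(\kappa_l-\gamma).\tag{5}$$

*At least one of $u_1u_2$ and $v_1v_2$ is nonnegative. In the corresponding formula, the four coefficients on $\beta_a-\lambda$ and $\kappa_l-\gamma$ are nonnegative, and their sum is at least*

$$(1-L)\big[(y_{11}-y_{22})^2+(y_{21}-y_{12})^2\big].$$

The case $u_1u_2<0$ is a failure of monotonicity: the same change of group raises the peer mean of one individual and lowers that of the other. The lemma shows that the two groups must then agree on which individual has the higher outcome, so (5) applies. Lemma A.1 completes the weights by writing $\kappa_l-\gamma$, for the appropriate $\gamma$, as a nonnegative combination of the terms $b_s-\lambda$ of the group's members.

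### 2.2 General Model

Now let $W$ in (1) be any nonnegative matrix with zero diagonal and row sums at most one. In this subsection it is block diagonal by group.

**Assumption 3.** One of the following holds.

(a) There are $d_p>0$ with $d_pW_{pq}=d_qW_{qp}$ for all $p,q$, and $\Lambda=[-\bar\lambda,\bar\lambda]$.

(b) Every $f_i$ is nondecreasing, and $\Lambda=[0,\bar\lambda]$.

Part (a) covers weighted undirected networks, including row-normalized ones. Part (b) allows directed networks. Define the *feedback coefficient* of slot $p$ and the peer mean net of feedback by

$$\gamma_p(\lambda)=\frac{[W(I-\lambda W)^{-1}]_{pp}}{[(I-\lambda W)^{-1}]_{pp}},\qquad\zeta_p(\lambda)=Z_p-\gamma_p(\lambda)Y_p.$$

Up to row scaling, $\zeta(\lambda)$ is obtained by multiplying $\epsilon(\lambda)$ by the off-diagonal part of $W(I-\lambda W)^{-1}$. Lin and Lee (2010) suggest that matrix on efficiency grounds in the linear model.

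**Assumption 4.** The $G_r\ge2$ groups of urn $r$ share a weight matrix on $m_r\le C$ positions. The positions are partitioned into types, and positions of one type have the same function $\gamma_p(\cdot)$. Each individual has a type. Individuals are assigned uniformly to the slots of their urn and type, independently across urns and types.

Assumption 2 is the case of complete groups and one type. At the other extreme, each position may be its own type.

Assumption 4 also accommodates contextual effects. Suppose groups are complete, individuals have a discrete covariate, and each response depends arbitrarily on the covariate composition of the group. Split each urn by composition, drop parts with one group, and take the own covariate as the type. Conditional on the membership of the parts, Assumption 4 holds and the contextual effect is a fixed part of $f_i$.

Let $\Delta_{pq}(\lambda)=(\epsilon_p-\epsilon_q)(\zeta_p-\zeta_q)$, and let $m_{\tau r}$ be the number of positions of type $\tau$ in a group. For groups $g\ne g'$ of urn $r$, define

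$$k_r(g,g')=\rho_r(\lambda)\sum_\tau\frac1{m_{\tau r}}\sum_{\substack{p\in g,\ q\in g'\\ \text{of type }\tau}}\Delta_{pq}(\lambda),\qquad h_r(\lambda)=\frac{2}{G_r-1}\sum_{g<g'}k_r(g,g').\tag{6}$$

Here $\rho_r$ is a chosen continuous weight with values in $[c,C]$. Again $H=\sum_rh_r$. In a complete group of size $m$,

$$\gamma_p(\lambda)=\frac{\lambda}{m-1-(m-2)\lambda},\qquad(W\epsilon)_p=\frac{m-1-(m-2)\lambda}{m-1}\,\zeta_p.\tag{7}$$

Hence (2) is a special case of (6).

**Theorem 2.2 (Networks and Covariates).** *Suppose Assumptions 1, 3 and 4 hold. Then (3) holds on $\Lambda$ with nonnegative weights, and $\operatorname EH$ has a zero in $\Lambda$. Suppose further that $Y_p\ne Y_q$ with positive probability for some pair in (6) with $(W^2)_{pp}>0$ and $(W^2)_{qq}>0$. Then the weights are not all zero, and every zero of $\operatorname EH$ in $\Lambda$ is an average peer effect.*

The sign information holds swap by swap. It therefore gives an exact test of a bounded null hypothesis in the sense of Caughey et al. (2023).

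**Corollary 2.1.** *Under Assumptions 1, 3 and 4, fix $J$ disjoint pairs of groups, each pair within an urn. In each pair fix two slots $p,q$ of the same type, one in each group. If no swap effect exceeds $\lambda\in\Lambda$, the number of these pairs with $\Delta_{pq}(\lambda)>0$ is stochastically dominated by a $\mathrm{Binomial}(J,1/2)$ variable.*

### 2.3 Asymptotic Properties of the GMM Estimator

The urns and response functions may change with $n$, and so may $\lambda^*$. We place no restriction on $R$ or on the growth of the $G_r$.

**Theorem 2.3 (Asymptotic Normality).** *Suppose Assumptions 1, 3 and 4 hold. Let $\lambda^*\in\Lambda$ be a zero of $\operatorname EH$, and suppose $\sigma_n^2=\operatorname{Var}H(\lambda^*)\ge cn$. Then, as $n\to\infty$:*

*(i) $H(\lambda^*)/\sigma_n\xrightarrow{d}N(0,1)$.*

*(ii) In the model of Section 2.1, if $\operatorname E\sum_r(SSB_r+SSW_r)\ge cn$, then $\hat\lambda-\lambda^*=O_p(n^{-1/2})$ and*

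$$\frac{|\operatorname EH'(\lambda^*)|}{\sigma_n}\,(\hat\lambda-\lambda^*)\xrightarrow{d}N(0,1).$$

### 2.4 Estimation of the Variance

Under heterogeneity, the urn moments need not have mean zero at $\lambda^*$. The groups in an urn are also dependent, because they are drawn without replacement. The estimator below accounts for both.

For $G_r\ge4$ and $j=0,1,2$, let $U_{jr}$ be the average of $k_r(g_1,g_2)k_r(g_3,g_4)$ over all pairs $\{g_1,g_2\}$, $\{g_3,g_4\}$ that share exactly $j$ groups. Fix an integer $K\ge3$, and define

$$\hat V(\lambda)=\sum_rh_r(\lambda)^2-\sum_{r:\,G_r>K}G_r^2\Big[U_{0r}-\frac{4\,U_{2r}}{(G_r-2)^2}\Big].$$

The term $U_{0r}$ removes the squared mean of a large urn. The term in $U_{2r}$ is a finite-urn correction.

**Theorem 2.4.** *Suppose Assumptions 1, 3 and 4 hold.*

*(i) For every $n$ and $\lambda\in\Lambda$, $\operatorname E\hat V(\lambda)\ge\operatorname{Var}H(\lambda)$, $|\hat V(\lambda)|\le Cn$ and $\operatorname{Var}\hat V(\lambda)\le Cn$.*

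*(ii) Under the conditions of Theorem 2.3(i), the set $\{\lambda\in\Lambda:H(\lambda)^2\le z_{1-\alpha/2}^2\hat V(\lambda)\}$ covers $\lambda^*$ with probability at least $1-\alpha-o(1)$. Under those of Theorem 2.3(ii), so does the interval*

$$\hat\lambda\pm z_{1-\alpha/2}\,\hat V(\hat\lambda)^{1/2}/|H'(\hat\lambda)|.$$

*(iii) Suppose in addition that all $f_i$ are affine with common slope $\lambda^*$, and that only $o(n)$ urns have $G_r>K$. Then $\hat V(\lambda^*)/\sigma_n^2\xrightarrow{p}1$.*

## 3 Extensions

### 3.1 One Large Network

Now let $n$ individuals be assigned uniformly to the nodes of a single network. There are no replicates, and no two nodes need have the same feedback. Since $\gamma_p(\lambda)$ is a known scalar, approximate matching suffices.

Divide $[-1,1]$ into $\lceil\sqrt n\rceil$ equal intervals, and sort the nodes into bins according to $\gamma_p(\lambda)$. Let $M_\lambda$ demean within bins, and put

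$$H(\lambda)=\epsilon(\lambda)'M_\lambda\,\zeta(\lambda).$$

Let $\Lambda_n$ be the grid of $n+1$ equally spaced points spanning $\Lambda$. Let $\hat\lambda$ be the smallest grid point with $H\le0$, or the largest grid point if there is none.

**Theorem 3.1.** *Suppose Assumptions 1 and 3 hold. Suppose the column sums of $(I-LW)^{-1}$ are at most $C$, that $(W^2)_{pp}\ge c$ for all $p$, and that $\operatorname E(Y'M_\lambda Y)\ge cn$ on $\Lambda$. Then, uniformly over $\Lambda_n$,*

$$n^{-1}H(\lambda)=\Omega_n(\lambda)\,[\bar b_n(\lambda)-\lambda]+O_p\big(\sqrt{\log n/n}\big).$$

*Here $\Omega_n(\lambda)$ is nonstochastic and bounded away from zero for large $n$, and $\bar b_n(\lambda)$ is a nonstochastic convex combination of secant slopes of the $f_i$. Consequently, $\hat\lambda$ is within $O_p(\sqrt{\log n/n})$ of a convex combination of the values of $\bar b_n$ at $\hat\lambda$ and an adjacent grid point.*

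### 3.2 Common Shocks and Other Social Norms

So far, a response function does not depend on the group to which its owner is assigned. Common shocks violate this condition, but a one-sided conclusion survives.

Return to the groups and moment of Section 2.1, and let the response functions be random. Groups are i.i.d. within each urn. Each group draws a shock $\eta$. Given $\eta$, its members' response functions are i.i.d., with a law that may depend on $\eta$ in any way.

**Proposition 3.1.** *(i) Suppose the bounds in Assumption 1 hold almost surely, and all secant slopes are at least $\underline b\in[-L,L]$. Then $\operatorname EH(\underline b)\ge0$.*

*(ii) Suppose instead that each response is a symmetric, nondecreasing function of the whole vector of peers' outcomes, is $L$-Lipschitz in the maximum norm, and is bounded by $C$ at zero. Then $\operatorname EH(0)\ge0$.*

By (2), $\operatorname EH$ is strictly decreasing whenever outcomes vary within urns. Hence any zero satisfies $\lambda^*\ge\underline b$ in case (i) and $\lambda^*\ge0$ in case (ii). Case (ii) includes responses to the best, worst or median peer. No combination of such positive effects with common shocks can produce a negative estimand.

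## 4 Examples

In the first two examples, a *responder* has $f(z)=1+bz$ and a *nonresponder* has $f\equiv0$.

**Example 1 (the average is weighted).** Two responders and two nonresponders are split into pairs. With probability $1/3$ the pairs are homogeneous, so $SSB=(1-b)^{-2}$ and $SSW=0$. Otherwise $SSB=0$ and $SSW=1$. Equation (2) gives $\lambda^*=b/(2-b)$. This lies between $0$ and $b$, but it is not the simple average $b/2$.

**Example 2 (group sizes should not be pooled).** Forty responders with $b=0.9$ and two nonresponders are split into groups of sizes 2 and 40. Consider the moment of Zeng (2026) for this urn at $\lambda=0.9$. Its matrix annihilates constants and has zero diagonal. Its other entries are $1/(m-1)-1/41$ within a group of size $m$, and $-1/41$ across groups.

Responders have $1-\epsilon_p=0$. For the two nonresponders, $1-\epsilon_p$ equals $1$ if they form the pair and $7$ if both are in the large group. If they are separated, the values are $1.9$ and $8.3125$. The expected moment is therefore a positive multiple of

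$$1^2+7^2-2(1.9)(8.3125)>0.$$

The moment is still decreasing in $\lambda$, so its zero exceeds $0.9$, the largest individual effect. The requirement of equal feedback cannot simply be dropped.

**Example 3 (linear covariate adjustment is not enough).** An urn contains equally many individuals with $x=-1,0,1$ and is split into pairs. Let $Y_1=x_1^2-x_2^2/2$ and $Y_2=x_2^2-x_1^2/2$, with no endogenous effect. Then $Y_1+Y_2/2=3x_1^2/4$. All linear and quadratic moments of Zeng (2026), with $x$ entered linearly, hold at $\lambda=-1/2$ and zero covariate coefficients. Splitting by composition as in Section 2.2 restores (3). Our theorems thus do not cover specifications that adjust linearly for covariates, such as the personality regressions in that paper.

## 5 Conclusion

Under random assignment, the covariance-based estimand of the endogenous peer effect has a causal meaning without linearity, homogeneity or monotonicity. It is a weighted average of the effects that swaps of individuals would produce. The assignment alone supports inference on it. In practice, comparisons should be made between positions with the same feedback and the same covariate environment.

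Three limits remain. The contraction condition excludes multiple equilibria. Peers must act through their outcomes and observed covariates, and with common shocks we obtain only a one-sided result. Finally, contextual effects are controlled for but not estimated.

# Appendix

## A Preliminaries

### A.1 Proof of Lemma 2.1

Each $P_{al}$ exists and is unique because $f_a\circ\phi_l$ is a contraction. Put

$$\mathbf u_a=P_{a1}-P_{a2}=u_a(\beta_a,1),\qquad\mathbf v_l=P_{1l}-P_{2l}=v_l(1,\kappa_l).$$

Then $\mathbf u_1-\mathbf u_2=\mathbf v_1-\mathbf v_2=:\mathbf w$. The vectors $P_{11}-P_{22}$ and $P_{21}-P_{12}$ equal $\tfrac12[(\mathbf u_1+\mathbf u_2)\pm(\mathbf v_1+\mathbf v_2)]$.

Let $Q$ be any quadratic form, with symmetric bilinear form $\langle\cdot,\cdot\rangle$. The parallelogram law gives $2S=Q(\mathbf u_1+\mathbf u_2)+Q(\mathbf v_1+\mathbf v_2)$. Also

$$Q(\mathbf u_1+\mathbf u_2)=Q(\mathbf w)+4\langle\mathbf u_1,\mathbf u_2\rangle,\qquad Q(\mathbf v_1+\mathbf v_2)=2Q(\mathbf v_1)+2Q(\mathbf v_2)-Q(\mathbf w).$$

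Adding these, and then repeating with the roles of $\mathbf u$ and $\mathbf v$ exchanged, gives a form of Euler's quadrilateral identity:

$$S=2\langle\mathbf u_1,\mathbf u_2\rangle+Q(\mathbf v_1)+Q(\mathbf v_2)=Q(\mathbf u_1)+Q(\mathbf u_2)+2\langle\mathbf v_1,\mathbf v_2\rangle.\tag{8}$$

For the form in the lemma, these are (4) and (5).

Suppose $u_1u_2<0$ and $v_1v_2<0$. Reading off the two coordinates of $\mathbf w$ gives

$$|u_1|+|u_2|=|\kappa_1v_1-\kappa_2v_2|\le L(|v_1|+|v_2|)=L|\beta_1u_1-\beta_2u_2|\le L^2(|u_1|+|u_2|).$$

This is impossible, since $L<1$.

Every factor $1-\gamma\beta_a$ and $1-\lambda\kappa_l$ is at least $1-L$. Finally, apply (8) to the form $y^2$. It shows that $(y_{11}-y_{22})^2+(y_{21}-y_{12})^2$ is at most $2u_1u_2+v_1^2+v_2^2$ when $u_1u_2\ge0$. It is at most $u_1^2+u_2^2+2v_1v_2$ when $v_1v_2\ge0$. This proves the lower bound. ∎

### A.2 Feedback Curves

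Fix a slot $p$ and the occupants of all other slots. Given $y$, set $Y_p=y$ and solve (1) in the other slots. Call the resulting peer mean $Z_p=\phi(y)$ the *feedback curve* of $p$.

**Lemma A.1.** *Under Assumptions 1 and 3, $\phi$ is $L$-Lipschitz and $|\gamma_p(\lambda)|\le|\lambda|$. For $\lambda\in\Lambda$, the slope $\kappa$ of $\phi$ between $y$ and $y'\ne y$ satisfies*

$$\kappa-\gamma_p(\lambda)=\sum_jt_j(b_j-\lambda),\qquad t_j\ge0,\qquad\sum_jt_j\ge\tfrac14(W^2)_{pp}.$$

*Each $b_j$ is the slope of another occupant's response between the distinct peer means that she faces at $y$ and $y'$.*

*Proof.* Let $W_-$ be $W$ without row and column $p$. Let $w'$ be row $p$ and $\tilde w$ be column $p$, each without entry $p$. For a vector $b$ with $\|b\|_\infty<1$ and $B=\operatorname{diag}(b)$, define

$$\Gamma(b)=w'\delta,\qquad\delta=(I-BW_-)^{-1}B\tilde w.$$

Since $\delta=B(W_-\delta+\tilde w)$, we have $\|\delta\|_\infty\le\|b\|_\infty\max(1,\|\delta\|_\infty)$. Hence $|\Gamma(b)|\le\|\delta\|_\infty\le\|b\|_\infty$.

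Column $p$ of $(I-\lambda W)^{-1}$ is a nonzero vector $x$ with $x_j=\lambda(Wx)_j$ for $j\ne p$. So $x_{-p}=x_p\delta$ at $b=\lambda\mathbf 1$, and $x_p\neq0$. It follows that $\gamma_p(\lambda)=\Gamma(\lambda\mathbf 1)$.

If $\tilde w=0$, the lemma holds with an empty sum. Otherwise some $Z_j$ with $j\ne p$ differs between $y$ and $y'$. Indeed, if none did, no $Y_j$ would change, and the change in $Z_{-p}$ would be $\tilde w(y'-y)\ne0$. Where $Z_j$ changes, let $b_j$ be the occupant's slope. Elsewhere, copy one of those slopes. The change in $Y_{-p}$ is then $\delta(y'-y)$, so $\kappa=\Gamma(b)$ and $|\kappa|\le L$.

The stated expansion holds with

$$t_j=\int_0^1\partial_j\Gamma\big(\lambda\mathbf 1+\theta(b-\lambda\mathbf 1)\big)\,d\theta.$$

At any point of this segment, differentiation gives $\partial_j\Gamma=a_j\tilde a_j$, where

$$a=(I-W_-'B)^{-1}w,\qquad\tilde a=(I-W_-B)^{-1}\tilde w.$$

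Under Assumption 3(b), $B\ge0$ along the segment. The Neumann series gives $a\ge w$ and $\tilde a\ge\tilde w$. Hence $t_j\ge0$ and $\sum_jt_j\ge w'\tilde w=(W^2)_{pp}$.

Under Assumption 3(a), let $D=\operatorname{diag}(d_j)_{j\ne p}$. Then $W_-'D=DW_-$ and $w=D\tilde w/d_p$. Hence $a=D\tilde a/d_p$, and $\partial_j\Gamma=d_j\tilde a_j^2/d_p\ge0$. In the norm $\|x\|_D^2=x'Dx$, the matrix $W_-$ is self-adjoint with spectral radius at most one. So $\|\tilde w\|_D=\|(I-W_-B)\tilde a\|_D\le2\|\tilde a\|_D$, and

$$\sum_j\partial_j\Gamma=\frac{\|\tilde a\|_D^2}{d_p}\ge\frac{\|\tilde w\|_D^2}{4d_p}=\frac{(W^2)_{pp}}4.\qquad∎$$

### A.3 Concentration

The next lemma is the martingale bound of Maurey (1979).

**Lemma A.2.** *Let the assignment be uniform within urns and types, independently across them. Suppose $F(\pi)$ changes by at most $C$ under any swap within an urn and type. Then $\operatorname{Var}F\le C^2n$ and $\Pr(|F-\operatorname EF|>t)\le2e^{-t^2/(2C^2n)}$.*

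*Proof.* Reveal the occupants one slot at a time. The conditional laws given two values of the next occupant are mapped to each other by exchanging those two individuals. The $n$ martingale differences are therefore bounded by $C$. Orthogonality gives the variance bound, and Azuma's inequality gives the tail bound. ∎

## B Proofs

### B.1 Proofs of Theorems 2.1 and 2.2 and Corollary 2.1

*Theorem 2.2.* Fix a pair $p,q$ in (6), and put $\gamma=\gamma_p(\lambda)=\gamma_q(\lambda)$. Let $\pi'$ be $\pi$ with these slots swapped. Let $f_1,f_2$ be the responses of $\pi(p),\pi(q)$, and let $\phi_1,\phi_2$ be the feedback curves of $p,q$. The slots lie in different groups, so the curves are the same under $\pi$ and $\pi'$.

Under $\pi$, the points $(Y_p,Z_p)$ and $(Y_q,Z_q)$ are $P_{11}$ and $P_{22}$. Under $\pi'$, they are $P_{21}$ and $P_{12}$. Lemmas 2.1 and A.1 therefore give

$$\Delta_{pq}(\lambda;\pi)+\Delta_{pq}(\lambda;\pi')=S=\sum_s\omega_s^{pq}(\lambda;\pi)\,(b_s-\lambda),\qquad\omega_s^{pq}\ge0.\tag{9}$$

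A slope $\beta_a$ or $\kappa_l$ that is undetermined, because $u_a=0$ or $v_l=0$, has coefficient zero. Every slope with positive weight is thus a swap effect between $\pi$ and $\pi'$. The same lemmas give

$$\sum_s\omega_s^{pq}\ge\frac{1-L}4\min\{(W^2)_{pp},(W^2)_{qq}\}\,\big[(y_{11}-y_{22})^2+(y_{21}-y_{12})^2\big].\tag{10}$$

Since $\pi'$ has the law of $\pi$, $\operatorname E\Delta_{pq}=\operatorname ES/2$. Summing with the positive coefficients in (6) proves (3), and (10) gives the condition for positive total weight.

All swap effects lie in $\Lambda$. By (3), $\operatorname EH$ is nonnegative at the left endpoint of $\Lambda$ and nonpositive at the right endpoint. It is continuous, so it has a zero. At a zero with positive total weight, (3) rearranges to a convex combination.

*Theorem 2.1.* Decompose $I_r^*Y_r$ into its between-group and within-group components. The matrix $W_r$ acts on them as $1$ and $-1/(m_r-1)$, which gives the first line of (2).

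For the second line, let $SSB^\epsilon$ and $SSW^\epsilon$ be the sums of squares of $\epsilon_r(\lambda)$. Summed over all pairs in the urn, the products in (2) give $n_r[SSB^\epsilon-SSW^\epsilon/(m_r-1)]$. Pairs within a group contribute $-m_rSSW^\epsilon/(m_r-1)$. Subtracting gives the first line.

To verify (7), note that in a complete group $(WZ)_p=[Y_p+(m-2)Z_p]/(m-1)$. Hence

$$(m-1)(W\epsilon)_p=[m-1-(m-2)\lambda]Z_p-\lambda Y_p.$$

Taking $Y$ to be column $p$ of $(I-\lambda W)^{-1}$ makes the left side zero, which gives $\gamma_p$. The formula for $(W\epsilon)_p$ follows.

Theorem 2.2 now applies under Assumption 3(a), with $(W^2)_{pp}=1/(m_r-1)$. If the outcomes in an urn are not all equal, two outcomes in different groups differ, so the total weight is positive. The first line of (2) shows that $\operatorname EH$ is strictly decreasing, so the zero is unique.

*Corollary 2.1.* Condition on the unordered occupants of each chosen pair of slots, and on all other occupants. The $J$ orderings are independent and uniform, and each $\Delta_{pq}$ depends only on its own ordering. By (9), its two possible values have a nonpositive sum. So at most one of them is positive. ∎

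### B.2 Proof of Theorem 2.3: Asymptotic Normality

Fix $\lambda=\lambda^*$, and write $H=H(\pi)$. The kernel $k_r$ is a bounded function of the occupants of two groups. Let $\tilde k_r=k_r-\operatorname Ek_r$. Each group enters $h_r$ with total coefficient two, so a swap changes $H$ by at most $C$.

*Step 1: a coupling.* Independently of $\pi$, draw an urn $r$ with probability $G_r/G$. Draw a uniform pair $g\ne g'$ of its groups, and a uniform admissible list $\xi$ of occupants for them. Go through the slots of $g$ and $g'$ in order, swapping in the individual prescribed by $\xi$. Call the result $\pi^\xi$.

Each step turns a uniform assignment of the remaining individuals into one that is uniform conditional on the new slot. Given $(r,g,g',\xi)$, the assignment $\pi^\xi$ is therefore uniform among those that agree with $\xi$. Also, $\tilde k_r(\xi)$ has mean zero given $\pi$. Since $\operatorname EH=0$, every function $\chi$ satisfies

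$$\operatorname E[H\chi(H)]=G\operatorname E\big\{\tilde k_r(\xi)\,[\chi(H(\pi^\xi))-\chi(H(\pi))]\big\}.\tag{11}$$

Let $T(\pi)=G\operatorname E\{\tilde k_r(\xi)[H(\pi^\xi)-H(\pi)]\mid\pi\}$. Taking $\chi$ to be the identity gives $\operatorname ET=\sigma_n^2$. Moreover $|H(\pi^\xi)-H(\pi)|\le C$.

*Step 2: concentration of $T$.* Apply to $\pi$ a swap that involves groups $g_1,g_2$ of urn $r$, possibly equal. Only draws from urn $r$ are affected. The coupling alters at most $2m_r+2$ groups, namely $g$, $g'$ and those that hold a member of $\xi$.

Given $r$, these groups include $g_1$ or $g_2$ with probability at most $C/G_r$. On that event, $H(\pi^\xi)-H(\pi)$ changes by at most $C$. Off that event, the swap and the coupling alter disjoint sets of groups. Only kernel terms with one group in each set then survive in the second difference. There are at most $C$ such terms, and each has coefficient $2/(G_r-1)$.

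Thus $T$ changes by at most $G\cdot(G_r/G)\cdot C/G_r=C$. Lemma A.2 gives $\operatorname{Var}T\le Cn$.

*Step 3: Stein's method.* Let $\psi$ be 1-Lipschitz and let $\mathcal N$ be standard normal. The equation $\chi'(x)-x\chi(x)=\psi(x)-\operatorname E\psi(\mathcal N)$ has a solution with $|\chi'|\le1$ and $|\chi''|\le2$ (Chen et al., 2011, Lemma 2.4). Put $X=H/\sigma_n$. By (11) and Taylor's theorem,

$$\operatorname E[X\chi(X)]=\sigma_n^{-2}\operatorname E[T\chi'(X)]+O(G/\sigma_n^3).$$

Therefore

$$|\operatorname E\psi(X)-\operatorname E\psi(\mathcal N)|\le\frac{(\operatorname{Var}T)^{1/2}}{\sigma_n^2}+\frac{CG}{\sigma_n^3}=O(n^{-1/2}).$$

This proves (i).

*Step 4: the estimator.* In Section 2.1, $H$ is a quadratic polynomial in $\lambda$. Applying Lemma A.2 at three values of $\lambda$ shows that the coefficients of $H-\operatorname EH$ are $O_p(\sqrt n)$. By (2), $\operatorname EH'\le-cn$ on $\Lambda$ and $|H''|\le Cn$.

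Since $|\lambda^*|\le L<\bar\lambda$, the estimator is a zero of $H$ with probability approaching one, and $\hat\lambda-\lambda^*=O_p(n^{-1/2})$. Expanding $H(\hat\lambda)=0$ gives

$$\hat\lambda-\lambda^*=\frac{H(\lambda^*)}{|\operatorname EH'(\lambda^*)|}+O_p(n^{-1}).$$

Part (ii) follows from (i). ∎

### B.3 Proof of Theorem 2.4

*Part (i).* If $G_r\le K$, then $\operatorname Eh_r^2\ge\operatorname{Var}h_r$. Suppose $G_r>K$, and let $\mu_r=\operatorname Ek_r$, so that $\operatorname Eh_r=G_r\mu_r$. For the inequality on $\operatorname E\hat V$ it suffices, by independence across urns, to prove

$$\operatorname EU_{0r}-\mu_r^2\le\frac4{(G_r-2)^2}\operatorname Ek_r^2.\tag{12}$$

Let $A$ be the set of occupants of groups 1 and 2, and $A'$ that of groups 3 and 4. Given these sets, the two arrangements are independent. The left side of (12) therefore equals $\operatorname{Cov}(\bar k(A),\bar k(A'))$, where $\bar k(A)=\operatorname E[k_r(1,2)\mid A]$.

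Within each type, $A'$ is a uniform subset disjoint from $A$, independently across types. So the transition from $A$ to $A'$ is a tensor product of random walks on Kneser graphs. For subsets of size $a$ from a set of size $N\ge2a$, this walk is symmetric, with eigenvalues

$$(-1)^j\prod_{i=0}^{j-1}\frac{a-i}{N-a-i},\qquad j=0,\dots,a.$$

The value $j=0$ corresponds to the constants (Godsil and Royle, 2001, Theorem 9.4.3).

Here $a=2m_{\tau r}$ and $N=G_rm_{\tau r}$, so each ratio is at most $2/(G_r-2)\le1$. A product of such eigenvalues is negative when the total degree is odd. It is at most $4/(G_r-2)^2$ when the total degree is even and positive. Since $\operatorname{Var}\bar k\le\operatorname Ek_r^2$, (12) follows.

For the other two bounds, expand the square:

$$h_r^2-G_r^2U_{0r}=\frac{G_r}{G_r-1}\big[4(G_r-2)(U_{1r}-U_{0r})+2(U_{2r}-U_{0r})\big].$$

Each $U_{jr}$ is bounded, and changes by at most $C/G_r$ under a swap. Urns with $G_r\le K$ contribute bounded terms. Hence $|\hat V|\le Cn$, and a swap changes $\hat V$ by at most $C$. Lemma A.2 bounds the variance.

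*Part (ii).* Part (i) gives $\hat V(\lambda^*)/\sigma_n^2\ge1-o_p(1)$, and Theorem 2.3(i) gives the first claim. In Section 2.1, $\hat V$ is a quartic polynomial bounded by $Cn$ on $\Lambda$, so its derivative is $O(n)$. Thus $\hat V(\hat\lambda)-\hat V(\lambda^*)=o_p(n)$. Also $H'(\hat\lambda)/\operatorname EH'(\lambda^*)\xrightarrow{p}1$, by Step 4 above. Theorem 2.3(ii) gives the second claim.

*Part (iii).* With a common slope, the sum in (9) is zero at $\lambda^*$. Swaps between groups 1 and 2 preserve $A$, so $\bar k\equiv0$. Hence $\mu_r=0$ and $\operatorname EU_{0r}=0$. The bias of $\hat V$ is then at most $C$ times the number of urns with $G_r>K$. The variance bound in (i) completes the proof. ∎

### B.4 Proof of Theorem 3.1

Let $N=(I-LW)^{-1}$. Equation (1) is also defined when one individual occupies two nodes. If the occupant of node $q$ is replaced, the vector $\delta$ of absolute changes in outcomes satisfies $\delta\le LW\delta+Ce_q$, where $e_q$ is the $q$th unit vector. Hence $\delta\le CNe_q$. Since $WN\le N/L$, both $Y_p$ and $Z_p$ change by at most $CN_{pq}$.

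Fix $\lambda$ and distinct nodes $p,q$ in one bin. Fix the other occupants, and label the remaining two individuals 1 and 2. Let $\phi_1$ be the feedback curve of $p$ when individual 1 occupies $q$. Let $\phi_2$ be the feedback curve of $q$ when individual 1 occupies $p$. Define $P_{al}$ as in Lemma 2.

When 1 is at $p$ and 2 is at $q$,

$$(Y_p,Z_p)=P_{11}+O(N_{pq}),\qquad(Y_q,Z_q)=P_{22}.$$

After the swap,

$$(Y_p,Z_p)=P_{21},\qquad(Y_q,Z_q)=P_{12}+O(N_{qp}).$$

Moreover $|\gamma_p-\gamma_q|\le2/\sqrt n$, and all outcomes are bounded. Apply Lemma 2.1 with $\gamma=\gamma_p$, and apply Lemma A.1 to each curve. This gives (9), with the secant slopes supplied by those lemmas, up to an error $O(N_{pq}+N_{qp}+n^{-1/2})$. The weights satisfy (10).

Summing over bins $\mathcal B$,

$$H(\lambda)=\sum_{\mathcal B}\frac1{|\mathcal B|}\sum_{\{p,q\}\subset\mathcal B}\Delta_{pq}(\lambda).$$

The row sums of $N$ are at most $1/(1-L)$, so the terms in $N$ contribute $O(1)$ per bin. The remaining errors contribute $O(\sqrt n)$ in total. Therefore, uniformly in $\lambda$,

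$$\operatorname EH(\lambda)=\sum_s\omega_s(b_s-\lambda)+O(\sqrt n),\qquad\sum_s\omega_s\ge c\operatorname E(Y'M_\lambda Y)-O(\sqrt n).$$

Set $\Omega_n=n^{-1}\sum_s\omega_s$ and $\bar b_n=\sum_s\omega_sb_s/\sum_s\omega_s$.

By the column-sum condition, a swap changes $\epsilon$ and $\zeta$ by at most $C$ in the $\ell_1$ norm. The entries of $M_\lambda\epsilon$ and $M_\lambda\zeta$ are bounded, so $H$ changes by at most $C$. Lemma A.2 and a union bound give $\max_{\Lambda_n}|H-\operatorname EH|=O_p(\sqrt{n\log n})$. This proves the expansion.

It follows that there is $\delta_n=O_p(\sqrt{\log n/n})$ with the following property on the grid. If $H(\lambda)\le0$ then $\bar b_n(\lambda)\le\lambda+\delta_n$, and if $H(\lambda)>0$ then $\bar b_n(\lambda)\ge\lambda-\delta_n$.

If $H$ changes sign at $\hat\lambda$, apply these bounds at $\hat\lambda$ and at the preceding grid point. The interval between the two values of $\bar b_n$ then comes within $\delta_n+2/n$ of $\hat\lambda$. Otherwise $\hat\lambda$ is an endpoint of $\Lambda$, and one bound suffices because $\bar b_n\in\Lambda$. ∎

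### B.5 Proof of Proposition 3.1

By (2) and exchangeability, $\operatorname Eh_r(\lambda)$ is a positive multiple of $\operatorname{Cov}(\epsilon_1,\epsilon_2)$ for two members of a group. Their conditional means given $\eta$ coincide, so

$$\operatorname{Cov}(\epsilon_1,\epsilon_2)\ge\operatorname E\operatorname{Cov}(\epsilon_1,\epsilon_2\mid\eta).$$

It suffices to sign the conditional covariance, so fix $\eta$.

*Part (i).* Draw two independent groups with this value of $\eta$, and take slots $p,q$, one in each. Their members are exchangeable, so (9) gives $\operatorname E\Delta_{pq}(\underline b)\ge0$. By (7), this expectation is a positive multiple of the conditional covariance.

*Part (ii).* Fix all responses except that in slot $p$. If $Y_p=t$, the other outcomes are an $L$-Lipschitz function $\Phi(t)$. The map $t\mapsto t-f_p(\Phi(t))$ is strictly increasing. Hence

$$Y_p\le t\iff f_p(\Phi(t))\le t.$$

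The law of $(Y_p,\Phi(Y_p))$ thus depends on $f_p$ only through the law of $f_p(y)$ at each fixed $y$.

We may therefore replace $f_p(y)$ by its quantile at level $\nu_p$, where $\nu_p$ is an independent uniform variable. Quantiles inherit monotonicity and the Lipschitz bound in $y$, so the replacement can be made for each slot in turn. Afterwards $Y$ is the limit of best-response iterations started at zero, and each iterate is nondecreasing in $(\nu_1,\dots,\nu_{m_r})$. Nondecreasing functions of independent variables have nonnegative covariance (Esary et al., 1967). Hence $\operatorname{Cov}(Y_1,Y_2\mid\eta)\ge0$. ∎
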